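# Nuclear covariances of Hölder Gaussian random fields on metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a centred Gaussian random field with $\alpha$-Hölder samples on a separable metric space, $0<\alpha<1$, has a covariance that is nuclear in the Hölder norm. The metric space may have infinite dimension, and the samples need not lie in a separable subspace. For Lipschitz samples the statement fails on some compact spaces, and we determine the concave moduli of continuity for which it holds on all compact spaces. The proof rests on a Grothendieck-type inequality for Hölder functions with optimal exponents. This inequality also shows that $\ell_2^k$ is complemented in such a Hölder space only with a constant of order at least $k^{(1-\alpha)/2}$, an order attained on spheres.

## 1 Introduction

Korolev, Latz and Schönlieb [KLS] construct Gaussian random fields on non-separable dual spaces, with the Hölder spaces over compact metric spaces as a main example. They start from a nuclear covariance and ask where the samples lie. We reverse the question: *if a Gaussian field has Hölder samples, must its covariance be nuclear in the Hölder norm?*

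In a separable Banach space the analogous statement is classical, because Gaussian series converge in norm. In a non-separable dual space it can fail. For instance, independent standard Gaussian vectors $\xi^{(k)}\in\mathbb R^k$ give an element $(k^{-1/2}\xi^{(k)})_k$ of $(\bigoplus_k\ell_2^k)_{\ell_\infty}$ whose covariance is not nuclear, by Lemma 4.4 below. We show that nothing of this kind happens in a Hölder space of exponent less than one.

**Background.** Let $(X,d)$ be a separable metric space with a base point $e$, and let $0<\alpha<1$. For a map $f$ from $X$ into $\mathbb R$ or a Hilbert space, put
$$[f]_\alpha=\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^\alpha}.$$
Let $U=\operatorname{Lip}_0(X^\alpha)$ be the space of real functions with $f(e)=0$ and finite norm $[f]_\alpha$. For bounded $X$, the Hölder space without a base point is covered, up to equivalence of norms, by adjoining an isolated point $e$.

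A *field* is a centred Gaussian process $\theta$ on $X$ with $\theta(e)=0$. Its covariance is $c(x,y)=\mathbb E\,\theta(x)\theta(y)$.

**Definition 1.1.** The covariance $c$ is *nuclear in $U$* if
$$c(x,y)=\sum_i\lambda_i\varphi_i(x)\varphi_i(y),\qquad \varphi_i\in U,\quad[\varphi_i]_\alpha\le1,\quad\sum_i|\lambda_i|<\infty. \tag{1.1}$$

This is the decomposition (3.3) of [KLS], in which the weights may have either sign. Our estimates involve three quantities:
$$\sigma=\sup_{x\ne y}\frac{\|\theta(x)-\theta(y)\|_2}{d(x,y)^\alpha},\qquad
w=\sup_{x\in X,\ r>0}\frac{\mathbb E\sup_{d(x,y)\le r}|\theta(y)-\theta(x)|}{r^\alpha},\qquad
M=\mathbb E[\theta]_\alpha .$$
Expected suprema are computed over finite subsets. We have $\sqrt{2/\pi}\,\sigma\le w\le M$. If the samples lie in $U$ almost surely, then $M<\infty$ by (G1) in Appendix A.

**Selected previous work.** For Gaussian measures on separable Banach spaces, Kwapień and Szymański [KS] obtained (1.1) with positive weights. If $X$ is compact and doubling, then $U$ is isomorphic to $\ell_\infty$; see [C] and [W, Thm. 8.49]. In that case nuclearity can be deduced from Grothendieck's inequality [P2] and Sudakov's minoration.

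This route is closed in general. Kalton [K] showed that the isomorphism fails for infinite-dimensional compact convex subsets of Hilbert space. A recent preprint [FC] shows that the predual of $U$ always has cotype $q$ for every $q>2/(1-\alpha)$. Finite cotype does not exclude complemented Euclidean subspaces, which are the obstruction in the example above.

Our first lemma uses the fact that a Gaussian maximum over nearby points has small variance. That idea drives the structure theorem of Arora, Rao and Vazirani [ARV], as is explicit in Rothvoss's account [Ro]; see [NRS, CNR] for its extensions to quasisymmetric maps. Those results produce Lipschitz functions that separate pairs of points, whereas we must reproduce all linear combinations of point values. Truncating a Gaussian variable and treating the remainder again is a familiar way to prove Grothendieck's inequality [Ri, P2].

**Our contributions.** For $X$ separable and $0<\alpha<1$, we show the following.

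- Every field with samples in $U$ has a nuclear covariance (Theorem 3.3).
- Every field with $w<\infty$ is the linear part of a random function whose Hölder norm never exceeds $C\sigma^{1-\alpha}w^\alpha$ (Theorem 3.1). The exponents are optimal.
- A factorisation of the identity of $\ell_2^k$ through $U$ has norm at least $C^{-1}k^{(1-\alpha)/2}$ (Corollary 3.4). This order is optimal.
- In doubling dimension $D$, the little Grothendieck inequality for $U$ holds with a constant of the optimal order $D^{\alpha/2}$. The bilinear inequality holds with order $D^\alpha\log(1+D)$, which is optimal up to the logarithm (Corollary 4.3).

We also characterise the concave moduli of continuity for which nuclearity holds on all compact spaces (Theorem 4.5). Finally, we show that negative weights in (1.1) can be unavoidable, even on $[0,1]$ (Proposition 4.6).

**Structure of the paper.** Section 2 proves the main inequality for finite spaces, and Section 3 derives the general results from it. Section 4 treats spheres, doubling spaces, other moduli and the signs of the weights. Section 5 lists what remains open. The Gaussian facts that we quote are stated in Appendix A.

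**Notation.** The letter $C$ denotes positive constants depending only on $\alpha$. We write $L(f)$ for the Lipschitz constant with respect to $d$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_\pi$ for the projective tensor norm. We abbreviate
$$\Lambda=\sigma^{1-\alpha}w^\alpha .$$

## 2 Gaussian random fields on finite metric spaces

In this section $X$ is finite and $\theta(x)=\langle\xi,F(x)\rangle$. Here $\xi$ is a standard Gaussian vector in $\mathbb R^m$, and $F\colon X\to\mathbb R^m$ satisfies $F(e)=0$ and $\sigma=[F]_\alpha>0$.

A *random function* $u$ assigns to each $x\in X$ a square-integrable function $u(x)$ of $\xi$. Bounds on $|u|$, $L(u)$ and $[u]_\alpha$ are meant almost surely. We denote by $P$ the orthogonal projection onto the linear functions of $\xi$.

We first approximate $\theta$ at one scale. The Lipschitz bound below holds for every outcome, while the error is measured in mean square at each point separately.

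**Lemma 2.1.** *For every $t>0$ there is a random function $G_t$ such that*
$$L(G_t)\le\Lambda t^{\alpha-1},\qquad \max_x\|G_t(x)-\theta(x)\|_2\le C\Lambda t^\alpha .$$

*Proof.* Put $R=tw/\sigma$ and $\lambda=wR^{\alpha-1}$, so that $\lambda=\Lambda t^{\alpha-1}$ and $\sigma R^\alpha=\Lambda t^\alpha$. The McShane envelope
$$h(\xi,x)=\max_{y\in X}\big\{\langle\xi,F(y)\rangle-\lambda d(x,y)\big\}$$
is $\lambda$-Lipschitz in $x$ for every $\xi$.

Fix $x$, and let $y_\xi$ be the first maximiser in some fixed ordering of $X$. The function $\psi(\xi)=h(\xi,x)-\langle\xi,F(x)\rangle$ is a maximum of finitely many affine functions. Hence, almost everywhere,
$$|\nabla\psi(\xi)|=|F(y_\xi)-F(x)|\le\sigma\, d(x,y_\xi)^\alpha. \tag{2.1}$$

We claim that $y_\xi$ is typically at distance $O(R)$ from $x$. Comparing with the competitor $y=x$ gives $\lambda d(x,y_\xi)\le\theta(y_\xi)-\theta(x)$. For $k\ge0$, let
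$$Z_k=\max_{d(x,y)\le2^{k+1}R}|\theta(y)-\theta(x)|.$$
On the event $E_k=\{2^kR<d(x,y_\xi)\le2^{k+1}R\}$ we have $Z_k>\lambda2^kR=2^kwR^\alpha$.

Take $p=3/(1-\alpha)$. By (G1) and the definition of $w$, we have $\|Z_k\|_p\le C2^{k\alpha}wR^\alpha$. Markov's inequality gives $\mathbb P(E_k)\le C2^{-3k}$, and so
$$\mathbb E\,d(x,y_\xi)^{2\alpha}\le R^{2\alpha}\Big(1+C\sum_{k\ge0}2^{2\alpha(k+1)-3k}\Big)\le CR^{2\alpha}.$$
By (2.1) and the Poincaré inequality (G4), $\operatorname{Var}\psi\le C\sigma^2R^{2\alpha}$.

The mean of $\psi$ may be large, but it disappears when we take odd parts. Set
$$G_t(x)=\tfrac12\big(h(\xi,x)-h(-\xi,x)\big).$$
Then $L(G_t)\le\lambda$ and $G_t(x)-\theta(x)=\frac12(\psi(\xi)-\psi(-\xi))$. Since $\psi(\xi)$ and $\psi(-\xi)$ have the same law, this difference has $L^2$ norm at most $(\operatorname{Var}\psi)^{1/2}\le C\Lambda t^\alpha$. ∎

Next we turn a mean-square bound into a uniform one. Only the linear part has to be preserved, so we may smooth in $\xi$ before truncating.

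**Lemma 2.2.** *Let $a,b>0$ and $A\ge1$. Suppose that $\max_x\|u(x)\|_2\le a$ and $L(u)\le b$. Then there are random functions $v,u'$ with $Pu=Pv+Pu'$ and*
$$|v|\le Aa,\qquad\max_x\|u'(x)\|_2\le a/A,\qquad L(v),\,L(u')\le\sqrt3\,b .$$

*Proof.* Let $u^\circ(x)=\sqrt3\,T_{1/\sqrt3}\,u(x)$, where $T_\rho$ is the Mehler operator. By (G5), $Pu^\circ=Pu$ and $\|u^\circ(x)\|_4\le\sqrt3\,a$. As $T_\rho$ is an averaging operator, $L(u^\circ)\le\sqrt3\,b$.

Let $v$ be the truncation of $u^\circ$ to $[-Aa,Aa]$, and let $u'=u^\circ-v$. Both are obtained by composing $u^\circ$ with a $1$-Lipschitz real function, which gives the Lipschitz bounds. Finally,
$$|u'|=(|u^\circ|-Aa)_+\le\frac{|u^\circ|^2}{4Aa},$$
so $\|u'(x)\|_2\le3a/(4A)$. ∎

**Theorem 2.3.** *There is a random function $g$ with $g(e)=0$, $[g]_\alpha\le C\Lambda$ and $Pg(x)=\theta(x)$ for every $x\in X$.*

*Proof.* For $a,b,s>0$ we have
$$\sum_{j\in\mathbb Z}\min\big\{2a\,2^{j\alpha},\ b\,2^{j(\alpha-1)}s\big\}\le Ca^{1-\alpha}b^\alpha s^\alpha. \tag{2.2}$$
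To see this, split the sum at $2^j=bs/a$. Both halves are geometric, since $0<\alpha<1$.

Put $u_j^0=G_{2^j}-G_{2^{j+1}}$ for $j\in\mathbb Z$. By Lemma 2.1, the bounds
$$\max_x\|u_j^n(x)\|_2\le a_n2^{j\alpha},\qquad L(u^n_j)\le b_n2^{j(\alpha-1)} \tag{2.3}$$
hold for $n=0$, with $a_0=C\Lambda$ and $b_0=2\Lambda$.

Let $A=4^{1/(1-\alpha)}$. Apply Lemma 2.2 to $u_j^n$ with the bounds (2.3), and call the resulting functions $v_j^n$ and $u_j^{n+1}$. By induction, (2.3) holds for all $n$ with $a_n=A^{-n}a_0$ and $b_n=3^{n/2}b_0$. Moreover,
$$|v_j^n|\le Aa_n2^{j\alpha},\qquad L(v_j^n)\le\sqrt3\,b_n2^{j(\alpha-1)},\qquad a_n^{1-\alpha}b_n^\alpha\le C2^{-n}\Lambda .$$

Define
$$g_n(x)=\sum_j\big(v_j^n(x)-v_j^n(e)\big),\qquad r_n(x)=\sum_j\big(u_j^n(x)-u_j^n(e)\big).$$
By (2.2), the first series converges absolutely in $L^\infty$ and the second in $L^2$, and
$$[g_n]_\alpha\le C2^{-n}\Lambda,\qquad\|r_n(x)\|_2\le C2^{-n}\Lambda\,d(x,e)^\alpha .$$
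Lemma 2.2 gives $Pr_n=Pg_n+Pr_{n+1}$.

The series for $r_0$ telescopes. By Lemma 2.1, $G_t(x)-G_t(e)$ tends in $L^2$ to $\theta(x)$ as $t\to0$, and to $0$ as $t\to\infty$. Thus $r_0=\theta$, and $g=\sum_{n\ge0}g_n$ has the required properties. ∎

## 3 Gaussian random fields on Hölder spaces

### 3.1 General theory

The constants in Section 2 do not depend on the number of points, so we can pass to any separable $X$.

**Theorem 3.1.** *Let $\theta$ be a field with $w<\infty$. On the same probability space there is a process $g$, all of whose samples lie in $U$ and satisfy*
$$[g]_\alpha\le C\sigma^{1-\alpha}w^\alpha,$$
*such that*
$$\mathbb E\,g(x)\zeta=\mathbb E\,\theta(x)\zeta \tag{3.1}$$
*for every $x\in X$ and every centred variable $\zeta$ that is jointly Gaussian with $\theta$.*

*Proof.* Choose finite sets $e\in X_1\subset X_2\subset\cdots$ with dense union $X_\infty$. Restriction to $X_n$ does not increase $\sigma$ or $w$. Apply Theorem 2.3 on $X_n$, taking for $\xi$ an orthonormal basis of $H_n=\operatorname{span}\{\theta(x):x\in X_n\}$, and call the result $g_n$. If $H_n=0$, take $g_n=0$.

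The component of $\zeta$ orthogonal to $H_n$ is centred and independent of $H_n$. Therefore $g_n$ satisfies (3.1) on $X_n$.

Along a diagonal subsequence, $g_n(x)$ converges weakly in $L^2$ to some $g(x)$ for each $x\in X_\infty$. The limit satisfies (3.1). It also satisfies $|g(x)-g(y)|\le C\Lambda d(x,y)^\alpha$ almost surely, because this condition defines a closed convex subset of $L^2$.

Set $g=0$ on the union of the countably many exceptional null sets, and extend each sample continuously to $X$. Both sides of (3.1) are continuous in $x$, so the identity holds everywhere. ∎

The samples of $g$ need not lie in a separable subspace of $U$. For a finite sum we can nevertheless extract a bound on the projective norm.

**Proposition 3.2.** *Let $f_1,\dots,f_m\in U$, and let $z_1,\dots,z_m$ belong to a Banach space $Z$. Let $\sigma$ and $w$ be the parameters of $\theta=\sum_i\xi_if_i$, where the $\xi_i$ are independent standard Gaussians. Then*
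$$\Big\|\sum_if_i\otimes z_i\Big\|_{U\hat\otimes_\pi Z}\le C\sigma^{1-\alpha}w^\alpha\ \mathbb E\Big\|\sum_i\xi_iz_i\Big\|_Z .$$

*Proof.* Take $g$ from Theorem 3.1. For integrable $\zeta$, let $\mathbb E[g\zeta]$ denote the function $x\mapsto\mathbb E\,g(x)\zeta$. It belongs to $U$ and has norm at most $C\Lambda\|\zeta\|_1$. By (3.1), $\mathbb E[g\xi_i]=f_i$.

Let $\mathcal P$ be a finite measurable partition of the probability space. Put $\eta_i=\mathbb E[\xi_i\mid\mathcal P]$, with value $\eta_i(E)$ on $E\in\mathcal P$. Then
$$\sum_if_i\otimes z_i=\sum_{E\in\mathcal P}\mathbb E[g\mathbf 1_E]\otimes\sum_i\eta_i(E)z_i+\sum_i\mathbb E[g(\xi_i-\eta_i)]\otimes z_i .$$
By Jensen's inequality, the first sum has projective norm at most $C\Lambda\,\mathbb E\|\sum_i\xi_iz_i\|$. The second has norm at most $C\Lambda\sum_i\|\xi_i-\eta_i\|_1\|z_i\|$, which is arbitrarily small for a suitable partition. ∎

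We can now answer the question of the introduction.

**Theorem 3.3.** *Let $X$ be separable, let $0<\alpha<1$, and let $\theta$ be a field whose samples lie in $U$ almost surely. Then its covariance is nuclear in $U$.*

*More precisely, let $(\xi_i)$ be any orthonormal basis of the closed span of the variables $\theta(x)$ in $L^2$, and put $f_i(x)=\mathbb E\,\theta(x)\xi_i$. Then $\sum_if_i\otimes f_i$ converges unconditionally in $U\hat\otimes_\pi U$. Its sum has kernel $c$, and*
$$\Big\|\sum_if_i\otimes f_i\Big\|_\pi\le C\sigma^{1-\alpha}M^{1+\alpha}. \tag{3.2}$$

*Proof.* We have $\sigma,M<\infty$. Hence the span is separable and each $f_i$ lies in $U$.

The set of normalised increments
$$K=\big\{d(x,y)^{-\alpha}(\theta(x)-\theta(y)):x\ne y\big\}$$
has finite expected supremum. By (G2) it is totally bounded in $L^2$. It follows that
$$\sigma_n:=\sup_{\zeta\in K}\Big(\sum_{i>n}(\mathbb E\,\zeta\xi_i)^2\Big)^{1/2}\longrightarrow0,\qquad \sigma_0=\sigma .$$

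Let $I\subset\{n+1,n+2,\dots\}$ be finite. The field $\theta_I=\sum_{i\in I}\xi_if_i$ is the conditional expectation of $\theta$ given $(\xi_i)_{i\in I}$. Its parameters therefore satisfy $\sigma(\theta_I)\le\sigma_n$ and $w(\theta_I)\le\mathbb E[\theta_I]_\alpha\le M$. Proposition 3.2, with $Z=U$ and $z_i=f_i$, gives
$$\Big\|\sum_{i\in I}f_i\otimes f_i\Big\|_\pi\le C\sigma_n^{1-\alpha}M^{1+\alpha}.$$
This proves unconditional convergence and (3.2). The kernel of the sum is $c$, by Parseval's identity.

Write the sum as $\sum_i\lambda_i\varphi_i\otimes\psi_i$, with $\varphi_i,\psi_i$ in the unit ball of $U$ and $\sum_i|\lambda_i|<\infty$. Since the tensor is symmetric, we may symmetrise each term. The identity
$$\tfrac12(\varphi\otimes\psi+\psi\otimes\varphi)=\tfrac{\varphi+\psi}2\otimes\tfrac{\varphi+\psi}2-\tfrac{\varphi-\psi}2\otimes\tfrac{\varphi-\psi}2$$
then gives (1.1). ∎

Thus the hypothesis $c\in\hat\otimes^s_{\pi_s}U$ of [KLS] is necessary for Hölder samples. The proof uses neither a basis nor the approximation property.

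### 3.2 Complemented Euclidean subspaces

**Corollary 3.4.** *If $S\colon\ell_2^k\to U$ and $Q\colon U\to\ell_2^k$ are bounded operators with $QS=\mathrm{Id}$, then*
$$\|Q\|\,\|S\|\ge C^{-1}k^{(1-\alpha)/2}.$$
*The same holds with $U$ replaced by its predual, the Arens–Eells space of $X^\alpha$.*

*Proof.* Let $z_1,\dots,z_k$ be the standard basis of $\ell_2^k$, and put $f_i=Sz_i$. The field $\sum_i\xi_if_i$ has $\sigma=\|S\|$ and $w\le\sqrt k\,\|S\|$. Evaluating the bilinear form $(f,z)\mapsto\langle Qf,z\rangle$ on $\sum_if_i\otimes z_i$ and using Proposition 3.2, we get
$$k\le C\|Q\|\,\|S\|\,k^{\alpha/2}\sqrt k .$$
For the predual, take adjoints. ∎

## 4 Particular spaces and moduli

### 4.1 Euclidean spheres

For $k\ge2$, let $\mathbb S_k$ be the sphere of radius $\sqrt k$ in $\mathbb R^k$. Give it the Euclidean distance, any base point $e$, and the uniform probability measure $\nu$. For continuous $f$, put
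$$Qf=\int_{\mathbb S_k}f(x)\,x\,d\nu(x)\in\mathbb R^k .$$
The coordinates are centred and orthonormal in $L^2(\nu)$. Thus $Q$ annihilates constants and maps $\langle a,\cdot\rangle$ to $a$. Averaging of this kind is standard in the study of Lipschitz and Hölder spaces; compare [GK, K].

**Lemma 4.1.** *If $f$ is continuous and $|f(x)-f(y)|\le1+|x-y|$ on $\mathbb S_k$, then $|Qf|\le2$.*

*Proof.* The function $\tilde f(x)=\inf_y\{f(y)+|x-y|\}$ is $1$-Lipschitz, and $0\le f-\tilde f\le1$. By Bessel's inequality and (G4),
$$|Qf|\le(\operatorname{Var}_\nu f)^{1/2}\le\sqrt2+\tfrac12 .\qquad ∎$$

Since $s^\alpha\le1+s$, the operator $Q$ has norm at most $2$ on $U$.

**Example 4.2 (Optimality).** On $\mathbb S_k$, let $\theta(x)=\langle\xi,x-e\rangle$. Then $\sigma=(2\sqrt k)^{1-\alpha}$ and $w\le M\le\sqrt k\,\sigma$.

Suppose that $g$ satisfies (3.1) and $[g]_\alpha\le\Gamma$. Then $k=\mathbb E\langle Qg,\xi\rangle\le2\Gamma\sqrt k$, so
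$$\Gamma\ge\tfrac12\sqrt k\ge\tfrac14\sigma k^{\alpha/2}\ge\tfrac14\sigma^{1-\alpha}w^\alpha .$$
Letting $k\to\infty$, we see that the bound in Theorem 3.1 cannot be replaced by $C\sigma^{1-\beta}w^\beta$ for any $0\le\beta<\alpha$.

The operator $Sa=\langle a,\cdot-e\rangle$ satisfies $QS=\mathrm{Id}$ and $\|Q\|\|S\|\le4k^{(1-\alpha)/2}$. Hence Corollary 3.4 is optimal too.

### 4.2 Doubling spaces

We say that $X$ has *doubling dimension at most $D$*, where $D\ge1$, if every ball is covered by at most $2^D$ balls of half its radius. The linear partitions of unity of Lee and Naor [LN], combined with the classical inequalities, lead to constants of order $D^\alpha$ and $D^{2\alpha}$ in the two statements below. Theorem 3.1 halves both exponents.

**Corollary 4.3.** *Let $X$ have doubling dimension at most $D$. Let $F,F'\colon X\to\ell_2$ vanish at $e$ and satisfy $[F]_\alpha,[F']_\alpha\le1$.*

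*(i) There is a process $g$ with samples in $U$ and $[g]_\alpha\le CD^{\alpha/2}$ such that, for all finite families $x_i\in X$ and $a_i\in\mathbb R$,*
$$\Big|\sum_ia_iF(x_i)\Big|^2\le\mathbb E\Big(\sum_ia_ig(x_i)\Big)^2 .$$

*(ii) For all finite families $x_i\in X$ and real matrices $(a_{ij})$,*
$$\Big|\sum_{i,j}a_{ij}\langle F(x_i),F'(x_j)\rangle\Big|\le CD^\alpha\log(1+D)\sup_{f,f'}\Big|\sum_{i,j}a_{ij}f(x_i)f'(x_j)\Big|,$$
*where $f,f'$ range over the unit ball of $U$.*

*The order $D^{\alpha/2}$ in (i) is optimal, and the constant in (ii) must be of order at least $D^\alpha$.*

*Proof.* (i) Let $\theta(x)=\sum_l\xi_lF_l(x)$, where $F_l$ are the coordinates of $F$. Then $\sigma\le1$. A ball of radius $r$ is covered by at most $2^{Dj}$ balls of radius $2^{-j}r$, so (G3) gives
$$w\le C\sum_{j\ge1}2^{-j\alpha}\sqrt{Dj}\le C\sqrt D .$$
Take $g$ from Theorem 3.1. By (3.1), $\sum_ia_i\theta(x_i)$ is an orthogonal projection of $\sum_ia_ig(x_i)$, which proves (i).

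(ii) We use the argument by which Pisier bounds the $K$-convexity constant [P1]. Subsets of $X$ have doubling dimension at most $2D$, and real Hölder functions extend with the same norm. We may therefore assume that $X$ is finite and that $F,F'$ take values in some $\mathbb R^m$.

Fix the points and the matrix. Let $s$ be the supremum on the right of (ii). Let $V<\infty$ be the supremum of the left side over all admissible $F,F'$.

Theorem 2.3 provides random functions $g,g'$ of the same vector $\xi$, with linear parts $\langle\xi,F\rangle$ and $\langle\xi,F'\rangle$. Their Hölder norms are at most $\Gamma=CD^{\alpha/2}$, and we may take $\Gamma\ge1$. With $P_n$ the projection onto the $n$-th Wiener chaos, (G5) gives, for $|\rho|\le1$,
$$\Phi(\rho):=\sum_{i,j}a_{ij}\,\mathbb E\,g(x_i)\,T_\rho g'(x_j)=\sum_{n\ge0}B_n\rho^n,\qquad B_n=\sum_{i,j}a_{ij}\,\mathbb E\,P_ng(x_i)\,P_ng'(x_j).$$
The coefficient $B_1$ is the sum on the left of (ii).

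Since $T_\rho$ is an averaging operator, $|\Phi|\le\Gamma^2s$. The maps $P_ng,P_ng'\colon X\to L^2$ vanish at $e$ and have Hölder norm at most $\Gamma$, so $|B_n|\le\Gamma^2V$. Hence the Taylor polynomial of $\Phi$ of degree $N\ge1$ is bounded by $\Gamma^2(s+2^{-N}V)$ on $[-\frac12,\frac12]$.

Bernstein's inequality bounds its derivative $B_1$ at $0$ by $2N$ times this quantity. Taking the supremum over $F,F'$, we obtain
$$V\le2N\Gamma^2(s+2^{-N}V).$$
Choose $N\le C\log(1+D)$ with $2N\Gamma^22^{-N}\le\frac12$. Then $V\le4N\Gamma^2s$, as required.

For the lower bounds, take $X=\mathbb S_k$, which has doubling dimension at most $3k$, and
$$F(x)=F'(x)=(2\sqrt k)^{\alpha-1}(x-e).$$
The unit ball of $U$ is equicontinuous, so Riemann sums extend both inequalities from finite sums to integrals against $\nu$.

Summing (i) over the $k$ coordinates of $Q$ gives $k^\alpha/4\le\mathbb E|Qg|^2\le4\,\mathbb E[g]_\alpha^2$. In (ii), the form $\langle Qf,Qf'\rangle$ has scalar supremum at most $4$, while its value on $F,F'$ is at least $k^\alpha/4$. ∎

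### 4.3 Other moduli of continuity

Both of our counterexamples rest on the following observation.

**Lemma 4.4.** *Let $\sum_i|\lambda_i|<\infty$ and $B>0$. For all sufficiently large $k$, there are no vectors $u_i,v_i\in\mathbb R^k$ of length at most $B$ such that*
$$k^{-1}\mathrm{Id}=\sum_i\lambda_iu_i\otimes v_i .$$

*Proof.* Choose $n$ with $B^2\sum_{i>n}|\lambda_i|<\frac12$. Given such vectors, let $\Pi$ be the orthogonal projection onto $\{u_1,\dots,u_n\}^\perp$. Then
$$1-\frac nk\le\frac{\operatorname{tr}\Pi}k=\sum_{i>n}\lambda_i\langle\Pi u_i,v_i\rangle<\frac12,$$
so $k<2n$. ∎

Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Define $U_\omega(X)$ as we defined $U$, with $\omega(d)$ in place of $d^\alpha$.

**Theorem 4.5.** *The following are equivalent.*

*(i) For every compact pointed metric space $X$, every field with samples almost surely in $U_\omega(X)$ has a covariance that is nuclear in $U_\omega(X)$.*

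*(ii) For some $b>1$ we have $\limsup_{t\to0}\omega(bt)/\omega(t)<b$.*

Thus nuclearity holds for Lévy's modulus, equal to $\sqrt{t\log(1/t)}$ near $0$. It fails on some compact space for $\omega(t)=t$, and also for $\omega(t)=t\log(1/t)$ near $0$.

*Proof.* Assume (ii). There is $\alpha\in(0,1)$ such that $\omega(bt)\le b^\alpha\omega(t)$ for small $t$. By iteration, there is a constant $B$ with
$$\omega(s)\le B(s/t)^\alpha\omega(t),\qquad0<t\le s\le\operatorname{diam}X .$$
Put $\psi(0)=0$ and $\psi(s)=\inf_{0<t\le s}(s/t)\,\omega(t)^{1/\alpha}$. Then $\omega/B\le\psi^\alpha\le\omega$ on $[0,\operatorname{diam}X]$. The function $\psi$ is non-decreasing and $\psi(s)/s$ is non-increasing, so $\psi\circ d$ is a metric. Theorem 3.3 for this metric gives (i).

Now suppose that (ii) fails. For each $k\ge2$, use $b=2\sqrt k$ to choose $0<t_k\le1/k$ with $\omega(2\sqrt k\,t_k)\ge\sqrt k\,\omega(t_k)$. By concavity,
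$$\frac s2\le\frac{\omega(st_k)}{\omega(t_k)}\le1+s,\qquad0\le s\le2\sqrt k. \tag{4.1}$$
Place the spheres $t_k\mathbb S_k$ in mutually orthogonal subspaces of $\ell_2$. Let $X$ be their union together with the base point $0$. The radii tend to zero, so $X$ is compact.

Take independent standard Gaussian vectors $\xi^{(k)}\in\mathbb R^k$, and set
$$\theta(0)=0,\qquad\theta(t_kx)=\omega(t_k)\,k^{-1/2}\langle\xi^{(k)},x\rangle\quad(x\in\mathbb S_k).$$
The variable $W=\sup_kk^{-1/2}|\xi^{(k)}|$ is almost surely finite, by the Chernoff bound and the Borel–Cantelli lemma.

By (4.1), $|\theta(p)-\theta(q)|\le2W\omega(|p-q|)$ whenever $p$ and $q$ lie on the same sphere or $q=0$. For points on different spheres we have $|p-q|\ge\max(|p|,|q|)$, and the bound holds with $4W$. Thus the samples lie in $U_\omega(X)$.

Define $Q_kf=Q(f(t_k\,\cdot))/\omega(t_k)$. By (4.1) and Lemma 4.1, $Q_k$ has norm at most $2$ on $U_\omega(X)$. A nuclear expansion of $c$ would converge uniformly on $X\times X$. Applying $Q_k$ in both variables would then give
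$$k^{-1}\mathrm{Id}=\sum_i\lambda_i\,Q_k\varphi_i\otimes Q_k\varphi_i\qquad\text{for every }k,$$
contrary to Lemma 4.4. ∎

### 4.4 A note on the signs of the weights

The sampling series (3.4) of [KLS] uses non-negative weights. Appendix A of that paper identifies this sign condition with positive semidefiniteness of the operator. The sign condition is in fact strictly stronger, and it cannot be added to Theorem 3.3.

**Proposition 4.6.** *For every $0<\alpha<1$ there is a field on $[0,1]$ with $\alpha$-Hölder samples whose covariance has no expansion (1.1) with all $\lambda_i\ge0$.*

*Proof.* Take $e=0$. For $n\ge1$, let $I_n=[2^{-n},2^{1-n}]$, with midpoint $m_n$, and put
$$b_n(x)=\operatorname{dist}(x,\mathbb R\setminus I_n)^\alpha,\qquad\ell_n(f)=\frac{f(m_n)-f(2^{-n})}{(m_n-2^{-n})^\alpha}.$$
Then $[\sum_na_nb_n]_\alpha\le2\sup_n|a_n|$. The functionals $\ell_n$ have norm at most $1$ and are biorthogonal to the $b_n$.

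Let $N_k$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^k$. Relabel the indices $n$ by the pairs $(k,z)$ with $z\in N_k$. With $\xi^{(k)}$ and $W$ as above, the field
$$\theta=\sum_k\sum_{z\in N_k}k^{-1/2}\langle\xi^{(k)},z\rangle\,b_{k,z}$$
satisfies $[\theta]_\alpha\le2W<\infty$.

Suppose that (1.1) holds with non-negative weights, and discard the zero weights. For $z,z'\in N_k$ we get
$$k^{-1}\langle z,z'\rangle=\sum_i\lambda_i\,\ell_{k,z}(\varphi_i)\,\ell_{k,z'}(\varphi_i).$$
By positivity, any relation $\sum_z\beta_zz=0$ forces $\sum_z\beta_z\ell_{k,z}(\varphi_i)=0$ for every $i$. Hence $\ell_{k,z}(\varphi_i)=\langle v_{k,i},z\rangle$ for some $v_{k,i}\in\mathbb R^k$.

Since $N_k$ is a $\frac12$-net, it spans $\mathbb R^k$, and $|v_{k,i}|\le2$. Therefore $k^{-1}\mathrm{Id}=\sum_i\lambda_iv_{k,i}\otimes v_{k,i}$ for every $k$, contrary to Lemma 4.4. ∎

By [KS], the law of this field is not carried by a separable subspace of $U$.

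## 5 Outlook

**The size of the nuclear norm.** The right side of (3.2) is $C\sigma^2(M/\sigma)^{1+\alpha}$. In Example 4.2, testing against $\langle Qf,Qf'\rangle$ shows that the projective norm is at least $k/4\ge\frac1{16}\sigma^2(M/\sigma)^{2\alpha}$. The best exponent therefore lies between $2\alpha$ and $1+\alpha$, and we have not determined it. Nor do we know whether the logarithm in Corollary 4.3(ii) is needed.

**Positive weights.** The fields produced by the sampling series of [KLS] include all Radon Gaussian measures on $U$, but not all fields with samples in $U$. It would be useful to describe, in terms of the increments of a field, when non-negative summable weights exist.

## References

[ARV] S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56 (2009).

[BGL] D. Bakry, I. Gentil and M. Ledoux. *Analysis and geometry of Markov diffusion operators.* Springer, 2014.

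[C] Z. Ciesielski. On the isomorphisms of the spaces $H_\alpha$ and $m$. *Bull. Acad. Polon. Sci.* 8 (1960).

[CNR] A. Chang, A. Naor and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931.

[FC] A coarsely and uniformly universal Banach space with finite cotype. Preprint, arXiv:2612.09743 (2026).

[GK] G. Godefroy and N. J. Kalton. Lipschitz-free Banach spaces. *Studia Math.* 159 (2003).

[J] S. Janson. *Gaussian Hilbert spaces.* Cambridge University Press, 1997.

[K] N. J. Kalton. Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.* 55 (2004).

[KLS] Y. Korolev, J. Latz and C.-B. Schönlieb. Gaussian random fields on non-separable Banach spaces. arXiv:2203.04650.

[KS] S. Kwapień and B. Szymański. Some remarks on Gaussian measures in Banach spaces. *Probab. Math. Statist.* 1 (1980).

[LN] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160 (2005).

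[LT] M. Ledoux and M. Talagrand. *Probability in Banach spaces.* Springer, 1991.

[NRS] A. Naor, Y. Rabani and A. Sinclair. Quasisymmetric embeddings, the observable diameter, and expansion properties of graphs. *J. Funct. Anal.* 227 (2005).

[P1] G. Pisier. Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. École Norm. Sup.* 13 (1980).

[P2] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49 (2012).

[Ri] R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.* 19 (1974).

[Ro] T. Rothvoss. Lecture notes on the ARV algorithm for sparsest cut. arXiv:1607.00854.

[W] N. Weaver. *Lipschitz algebras*, second edition. World Scientific, 2018.

## A Gaussian facts used in the proofs

In (G1)–(G3), $K$ is a family of centred, jointly Gaussian variables, and $N(K,\varepsilon)$ is its covering number in $L^2$.

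**(G1) Integrability** [LT, Ch. 3]. If $K$ is countable and $Z=\sup_{\zeta\in K}|\zeta|$ is almost surely finite, then $\mathbb EZ<\infty$. For $1\le p<\infty$ we have $\|Z\|_p\le C_p\,\mathbb EZ$, where $C_p$ depends only on $p$.

**(G2) Sudakov's minoration** [LT, Ch. 3]. If $\mathbb E\sup_{\zeta\in K}|\zeta|<\infty$, then $N(K,\varepsilon)<\infty$ for every $\varepsilon>0$.

**(G3) Dudley's bound** [LT, Ch. 11]. With an absolute constant $C_0$,
$$\mathbb E\sup_{\zeta,\zeta'\in K}|\zeta-\zeta'|\le C_0\int_0^\infty\sqrt{\log N(K,\varepsilon)}\,d\varepsilon .$$

**(G4) Poincaré inequalities** [BGL, Ch. 4]. If $\xi$ is standard Gaussian and $\psi$ is Lipschitz, then $\operatorname{Var}\psi(\xi)\le\mathbb E|\nabla\psi(\xi)|^2$. If $f$ is $1$-Lipschitz on $\mathbb S_k$, then $\operatorname{Var}_\nu f\le k/(k-1)$.

**(G5) The Mehler operator** [J, Chs. 4–5]. For $|\rho|\le1$, let
$$T_\rho u(\xi)=\mathbb E_{\xi'}\,u\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big),$$
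where $\xi'$ is an independent copy of $\xi$. Then $T_\rho$ acts on the $n$-th Wiener chaos as multiplication by $\rho^n$. Nelson's hypercontractive inequality gives $\|T_{1/\sqrt3}\,u\|_4\le\|u\|_2$.
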